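# Recasting Nested Simulation as Regression: Optimal Conversion Costs and the Value of Ranking the Scenarios

Claude

*Autonomous unpublished manuscript*

A two-level nested simulation gives noisy information about the distribution function $F$ of a conditional expectation. The best use of the simulation budget has so far been worked out one estimation target at a time. We treat all targets together by converting the simulation into an ordinary regression. Suppose that the inner-level errors are either bounded, with an unknown scenario-dependent distribution, or normal with known variance. Suppose also that $F$ has a bounded density with mean-square smoothness $1/2$, a condition met by every bounded unimodal density. Then $O(N\log^2N)$ inner-level replicates suffice to generate $N$ observations of $F$ with standard normal noise, at sequentially chosen points, with total variation error tending to zero. For normal errors this order is optimal, and the optimal order becomes $N^{5/4-s/2}$ at smoothness $s<1/2$.

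For normal errors and densities of smoothness $1/2$ that are also bounded away from zero on a known support interval, the conversion can be reversed at the same cost. The two experiments are then equivalent up to a squared logarithm in the budget. If such a density is Hölder of order above $1/2$, the ability to call scenarios by their true rank is worth, in the worst case, a factor of exactly that order. As an application, the whole distribution function of a bounded unimodal density on $[0,1]$ can be estimated to accuracy $\varepsilon$ at cost $\varepsilon^{-5/2}$, up to logarithms. For normal errors this exponent is optimal, and giving up either unimodality or adaptive allocation raises the cost to at least order $\varepsilon^{-3}$.

Additional Key Words and Phrases: Comparison of experiments, deconvolution, adaptive allocation, multilevel Monte Carlo, Bernoulli factory, shape constraints

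## 1 INTRODUCTION

Consider a risk manager who needs the distribution of a portfolio's value at a future horizon. An outer-level replicate draws a scenario $\omega$, which describes the markets up to the horizon. Each inner-level replicate continues that scenario to maturity and returns a discounted payoff $Y$. The portfolio value is $X=\mathrm E[Y|\omega]$, which is never observed. The manager wants its probability density function (pdf) $f$, its cumulative distribution function (cdf) $F$, or its quantile function $Q$, and can afford $M$ inner-level replicates in all. Because $\omega$ may be very high dimensional, we consider methods that use only the responses.

Yang et al. [22] treated this as a deconvolution problem. They approximated the error in each inner-level average by a normal distribution, estimated its variance function, and solved a quadratic program with shape constraints. They proved consistency and conjectured a mean squared error of order $M^{-8/11}$. They also observed that shape constraints help considerably, and that the best number of inner-level replicates is hard to find and depends on the target. These findings raise a general question. What can be learned about the distribution of $X$ from a given budget, when any allocation and any estimator may be used?

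Earlier work answers this for particular targets. References [2, 8] studied allocations for a single loss probability. Giles and Haji-Ali [6] estimated such a probability to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$, and Reference [20] proved that this order is necessary for Bernoulli responses under a margin condition. Reference [18] obtained the rates $M^{-4/7}$ and $M^{-8/11}$ for kernel estimators of the pdf. Reference [13] found the minimax rate $M^{-1/3}$ in Wasserstein distance. References [14, 21] compared adaptive and preassigned allocations for several scalar functionals. Each of these results needs its own estimator and its own analysis.

In this article, we compare the simulation itself with the regression experiment

$$W_t=F(x_t)+G_t,\qquad t=1,\dots,N,\tag{1}$$

where the $G_t$ are independent standard normal variables and each $x_t$ may depend on the earlier observations. For bounded or normal errors, and bounded pdfs with mean-square smoothness $1/2$, we generate the data in Equation (1) from $O(N\log^2N)$ replicates, with vanishing total variation error. Any estimator, test, confidence band, or sequential design for regression can then be applied unchanged. Thus the logarithmic overhead known for one loss probability covers every use of the regression. For normal errors, and pdfs that are also bounded away from zero on $[0,1]$, we prove the converse, so that lower bounds transfer as well. The smoothness condition is sharp: below $1/2$ the overhead is a power of $N$, which we determine for normal errors.

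The same argument measures the value of knowing the order of the scenarios. Screening procedures try to discover that order [10], and perfect knowledge of it has been used as an ideal benchmark [16]. With normal errors, a user who could call the scenario of any chosen rank would be running a regression on $Q$. For pdfs on $[0,1]$ that are bounded away from zero and Hölder of order above $1/2$, we show that this ability saves at most a squared logarithm, in any decision problem with bounded loss.

Our notion of comparison is Le Cam's [11], adapted to sequential designs. The classical equivalences for regression and density estimation [3, 15] also have a threshold at smoothness $1/2$ [4]. We know of no earlier equivalence of this kind for nested simulation. The construction borrows multilevel differences [7], early abandonment of scenarios far from a threshold [2, 6], and exact sampling from coins [1, 5, 9]. The new steps are a scheme that shares simulation effort among unforeseen design points, a duality that exchanges $F$ and $Q$, and the lower bound below smoothness $1/2$.

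Section 2 develops the framework and states the main results. Section 3 applies them to shape constraints and discusses their scope, and Section 4 concludes. The proofs are in the appendices.

## 2 REGRESSION MODELING FRAMEWORK FOR NESTED SIMULATION

Section 2.1 defines what it means to convert a simulation into a regression. Sections 2.2 and 2.3 describe the conversion, and Section 2.4 gives its properties.

### 2.1 Casting Nested Simulation as a Regression Problem

The scenarios $\omega_i$ are independent and identically distributed (i.i.d.). Given the scenarios, all responses are independent, and $Y_{i1},Y_{i2},\dots$ have a common distribution, determined by $\omega_i$, with mean $X_i$. At each step, a *simulation procedure* generates one response, from either a new scenario or an old one. Its choices may depend on all earlier responses and on auxiliary random numbers. Its *budget* is the expected number of responses, which also bounds the expected number of scenarios.

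We use one of the following assumptions, with $\sigma>0$ known.

- **(E1)** $|Y-X|\le\sigma$ almost surely.
- **(E2)** Given $\omega$, $Y-X$ is $\mathcal N(0,\sigma^2)$.
- **(E3)** $\mathrm E[e^{|Y-X|/\sigma}|\omega]\le2$ almost surely.

Under (E1) and (E3), the error distribution is unknown and may depend on $\omega$ in any way.

For $0\le s\le1/2$ and known constants $A$ and $B$, let $\mathcal F_s$ be the class of pdfs on $\mathbb R$ with

$$f\le B\quad\text{and}\quad\int\{f(x+r)-f(x)\}^2\,dx\le A^2|r|^{2s}\ \text{ for all }r\ne0.\tag{2}$$

If $f\le B$ has total variation $V$, the integral is at most $BV|r|$. Hence $\mathcal F_{1/2}$ allows jumps, and it contains all unimodal pdfs bounded by $B$ when $A^2\ge2B^2$. The class $\mathcal F_0$ contains all pdfs bounded by $B$ when $A^2\ge2B$.

Two further classes consist of pdfs that vanish outside $[0,1]$ and satisfy $b\le f\le B$ on $[0,1]$, for a known $b>0$. The class $\mathcal F^+$ contains those that lie in $\mathcal F_{1/2}$. For $1/2<\alpha\le1$, the class $\mathcal H_\alpha$ contains those with $|f(x)-f(y)|\le A|x-y|^\alpha$ on $[0,1]$. Members of $\mathcal H_\alpha$ satisfy Equation (2) with $s=1/2$ and $A^2+2B^2$ in place of $A^2$.

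We call Equation (1) *regression on $F$ of size $N$*. Regression on $Q$ is defined in the same way, with $x_t\in[0,1]$. An *analyst* is any rule for choosing the queries $x_t$ sequentially. An *emulator* is a simulation procedure that answers each query before receiving the next, without knowing the analyst's rule. It has *error $\delta$ and budget $M$* over a class if two conditions hold for every analyst and every simulation model in the class:

- The distribution of $(x_1,W_1,\dots,x_N,W_N)$ is within total variation distance $\delta$ of its distribution in the regression.
- The expected number of responses used is at most $M$.

Randomized analysts are covered by conditioning on their random numbers.

Throughout, $G$ is an independent standard normal variable with pdf $\phi$ and cdf $\Phi$. Positive constants $c$ and $C$ may change from line to line and depend only on $A,B,b,s,\alpha,\sigma$. Constants $C_\delta$ may also depend on $\delta$.

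### 2.2 Generating Normal Observations of Local Corrections

We first need a sampling tool. It combines rejection sampling with a Poisson product, as in References [1, 5], and we claim no novelty for it.

**Lemma 1.** *Let $V_1,V_2,\dots$ be i.i.d. in $[0,1]$ with unknown mean $p$. For any $\tau>0$, an exact $\mathcal N(p,\tau^2)$ variable can be generated from an expected number at most $C(\tau^{-1}+\tau^{-2})$ of the $V_i$.*

Lemma 1 reduces (E1) to standard normal errors at a constant factor in cost (see Appendix A). We therefore describe the emulator for standard normal errors.

For $j\ge0$, the average of $4^j$ responses from one scenario has cdf

$$F_j(y)=\Pr[X+2^{-j}G\le y].$$

Let $H_j$ be the linear interpolant of $F_j$ on the grid $2^{-j}\mathbb Z$. A *level-$j$ cell* is an interval $[y,y+2^{-j})$ with $y$ on this grid. The difference $H_j-H_{j-1}$ is linear on each such cell, so it is determined there by two of the *local corrections*

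$$\theta_j(y)=H_j(y)-H_{j-1}(y),\qquad y\in2^{-j}\mathbb Z,\quad j\ge1.$$

**Lemma 2.** *Suppose that the errors are standard normal and $f\le B$. For any $\tau>0$, an exact $\mathcal N(\theta_j(y),\tau^2)$ variable can be generated from new scenarios with budget at most $C(\tau^{-2}+2^j\tau^{-1})$.*

The first term is what a regression would pay. The second is the price of resolving scenarios to accuracy $2^{-j}$. The emulator must spread this price over many queries without knowing where they will fall.

### 2.3 The Emulator

Fix $N$, $\delta$, and a small constant $c_*\in(0,1)$. Let $J$ be the smallest positive integer with $4^J\ge N/(c_*\delta^2)$, and put

$$\gamma=\tfrac12-s,\qquad\Gamma=\sum_{j=0}^J2^{\gamma j},\qquad v_j=\frac{2^{\gamma j}}{\Gamma},\qquad\eta=\frac{c_*\delta^2}{\Gamma^2}.\tag{3}$$

Each cell of level $j\in\{1,\dots,J\}$ owns two *streams*, one for each endpoint $y$. A stream is an i.i.d. $\mathcal N(\theta_j(y),v_j)$ sequence, generated on demand in blocks of sizes $1,2,4,\dots$. To make a block of size $k$, draw $Z\sim\mathcal N(\theta_j(y),v_j/k)$ by Lemma 2. Then store $Z+\sqrt{v_j}(G_i'-\bar G')$ for $i=1,\dots,k$, where the $G_i'$ are auxiliary standard normal variables with average $\bar G'$.

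The query $x_t$ is answered as follows.

1. Let $n_j$ be the number of $x_1,\dots,x_t$ in the level-$j$ cell containing $x_t$. Call level $j\in\{1,\dots,J\}$ *active* if $n_jv_j>\eta4^j$. Since $n_jv_j4^{-j}$ decreases in $j$, the active levels are $1,\dots,j_t$ for some $j_t\ge0$.
2. Write $x_t=y+w$ with $y\in\mathbb Z$ and $0\le w<1$. For one response $Y$ from a new scenario, $(1-w)\mathbf 1\{Y\le y\}+w\mathbf 1\{Y\le y+1\}$ has mean $H_0(x_t)$. Apply Lemma 1 to such variables to obtain an $\mathcal N(H_0(x_t),v_0)$ variable.
3. At each active level, take the next unused term from both streams of the cell containing $x_t$, and interpolate them linearly at $x_t$.
4. Add the results of Steps (2) and (3). The sum has known variance at most $\sum_jv_j=1$. Add independent normal noise to bring the variance to one, and return the result as $W_t$.

The resolution therefore increases only where queries accumulate.

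### 2.4 Accuracy, Cost, and Equivalence

In the following results, $N,M\ge2$ and $0<\delta\le1/4$.

**Theorem 1.** *Under (E1) or (E2), regression on $F$ of size $N$ has an emulator over $\mathcal F_s$ with error $\delta$ and budget*

$$M_s=\begin{cases}CN\{\log^2(N/\delta)+\delta^{-1}\log(N/\delta)\},&s=1/2,\\[2pt] C\delta^{s-3/2}N^{5/4-s/2},&0\le s<1/2.\end{cases}\tag{4}$$

*Under (E3), it has an emulator with error $3\delta$ and budget $CM_s\log^2(M_s/\delta)$.*

For $s=1/2$ and large $N$, the choice $\delta=1/\log N$ gives a vanishing error with $M_{1/2}=O(N\log^2N)$.

The converse uses a duality. Given regression on $F$, regard a uniform point $U\in[0,1]$ as a scenario, and regard repeated queries at $U$ as its responses. This is a nested simulation with conditional expectation $F(U)$. For $f\in\mathcal F^+$, the cdf of $F(U)$ is $Q$, so Theorem 1 converts this simulation into regression on $Q$. Applying the same device to $Q$ returns the original simulation.

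**Theorem 2.**

*(a) Under (E2), any simulation procedure that uses at most $M$ responses can be reproduced exactly from regression on $Q$ of size $CM$. Over $\mathcal F^+$, it can be reproduced within total variation distance $\delta$ from regression on $F$ of size $C_\delta M\log^2M$.*

*(b) Under (E1) or (E2), regression on $Q$ of size $N$ has an emulator with error $\delta$ and budget $C_\delta N\log^4N$ over $\mathcal F^+$. It has one with error $\delta$ and budget $C_\delta N\log^2N$ over $\mathcal H_\alpha$.*

**Theorem 3.** *Assume (E2), $A\ge4$, $B\ge2$, and $b\le1/2$. For all large $N$, an emulator with error $1/4$ requires budget at least*

*(a) $cN\log^2N$, both for regression on $F$ over $\mathcal F_{1/2}$ and for regression on $Q$ over $\mathcal H_\alpha$;*

*(b) $cN^{5/4-s/2}$, for regression on $F$ over $\mathcal F_s$ with $0\le s<1/2$.*

Part (a) comes from the single-threshold obstruction that Reference [20] established for Bernoulli responses. We include a short proof for our classes which, like theirs, bounds the information in the next response. Part (b) has a different cause. A regression can collect a little information about each of many fine features of $F$. A simulation learns about such features mainly through the few scenarios that it resolves accurately.

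By Markov's inequality, an emulator with budget $M$ can be stopped after $\lceil M/\delta\rceil$ responses at an additional error of $\delta$. Theorems 1 and 2(a) therefore give the following.

**Corollary 1.** *Consider any decision problem about $f$ with loss in $[0,1]$.*

*(a) Under (E1) or (E2), each procedure for regression on $F$ of size $N$ has a simulation counterpart that uses at most $C_\delta N\log^2N$ responses. Their risks differ by at most $\delta$ at every $f\in\mathcal F_{1/2}$.*

*(b) Under (E2), each simulation procedure that uses at most $M$ responses has a counterpart for regression on $F$ of size $C_\delta M\log^2M$. Their risks differ by at most $\delta$ at every $f\in\mathcal F^+$.*

The comparison holds at each $f$. It therefore transfers coverage probabilities, power, and adaptation to unknown smoothness, as well as minimax rates in probability.

## 3 EXAMPLE AND DISCUSSION

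### 3.1 Shape Constraints with Adaptive Allocation

Reference [22] regarded adaptive allocation mainly as a tool for one threshold. Under a shape constraint, it also improves the rate for the whole cdf. Call a procedure *$\varepsilon$-accurate* over a class if $\Pr[\sup_x|\widehat F(x)-F(x)|\le\varepsilon]\ge0.9$ throughout the class. Let $\mathcal U$ be the class of unimodal pdfs on $[0,1]$ bounded by $B\ge2$, with unknown mode.

**Corollary 2.** *Let $\varepsilon$ be sufficiently small. Under (E1) or (E2), there is an $\varepsilon$-accurate procedure over $\mathcal U$ with budget $C\varepsilon^{-5/2}\log^3(1/\varepsilon)$. Under (E2), an $\varepsilon$-accurate procedure requires worst-case budget at least*

*(a) $c\varepsilon^{-5/2}$ over $\mathcal U$;*

*(b) $c\varepsilon^{-3}$ over the pdfs on $[0,1]$ with $f\le B$ and total variation at most $2B$;*

*(c) $c\varepsilon^{-3}$ over $\mathcal U$, if the numbers of inner-level replicates, equal or not, are assigned before any response is seen.*

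Thus neither unimodality nor adaptive allocation improves on the exponent 3 by itself. Appendix D obtains the upper bound from a bisection rule for regression, similar in spirit to the rule for convex regression in Reference [17]. It needs no analysis of inner-level bias.

### 3.2 Relation to Deconvolution and Scope of the Results

The equivalence explains several known exponents. Estimating $f$ in Equation (1) means estimating the derivative of a regression function. When $f$ has $k$ derivatives, the optimal squared-error rate for that problem is $N^{-2k/(2k+3)}$ [19]. The values $k=2$ and $k=4$ give the exponents $4/7$ and $8/11$ of References [18, 22]. The exponent $1/3$ in Reference [13] is that of monotone regression.

The quadratic program of Reference [22] can be applied to emulated data with the same shape constraints. Its convolution matrix is replaced by a cumulative-sum matrix. No variance function has to be estimated, and the user does not choose the number of inner-level replicates.

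The results have several limitations.

- The portfolio example of Reference [22] has a beta pdf and gamma errors, so it falls under the (E3) part of Theorem 1, with extra logarithms. Unbounded pdfs, such as the one in its call center example, are not covered.
- The converse and the lower bounds are proved for normal errors. Some such condition is needed, since (E1) allows the errors to vanish.
- Total variation bounds transfer bounded losses. They do not by themselves transfer mean squared error rates.
- For regression on $Q$ over all of $\mathcal F^+$, we do not know whether $\log^4N$ can be reduced to $\log^2N$.
- The constants have not been optimized, and we make no claim about performance at small budgets.

## 4 CONCLUSIONS

With bounded or normal errors and a bounded pdf of smoothness $1/2$, a nested simulation can serve as a sequentially designed regression on its own cdf, at an overhead of order $\log^2N$. With normal errors, this overhead and the smoothness threshold are both sharp, and the conversion is reversible over $\mathcal F^+$. Under those conditions, finding the optimal budget for any feature of the distribution reduces, up to logarithms, to a design problem in one-dimensional regression. Even a perfect ranking of the scenarios changes the answer only by logarithms.

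## APPENDIX

## A PROOF OF THEOREM 1

The decision to call a subroutine always depends only on the past, and its expected cost given the past has the stated bound. Expected costs therefore multiply, by Wald's identity. We need one more lemma. All three lemmas are proved after the theorem.

**Lemma 3.** *Let $f\in\mathcal F_s$ and $h=2^{-j}$. Then $\sup|F-H_j|\le2Bh$, and*

$$\sum_I\sup_I|F-H_j|^2\le Ch^{1+2s},$$

*where the sum is over the level-$j$ cells.*

**Proof of Theorem 1.** First suppose that the errors are standard normal.

*Error.* The streams are independent i.i.d. sequences. The terms used at time $t$ are determined by $x_1,\dots,x_t$ and have not been used before. Given the past and $x_t$, the answer is therefore exactly $\mathcal N(H_{j_t}(x_t),1)$. By the chain rule, the Kullback–Leibler (KL) divergence of the emulated data from the regression data is

$$\tfrac12\,\mathrm E\sum_{t=1}^N\{F(x_t)-H_{j_t}(x_t)\}^2.\tag{5}$$

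If $j_t=j<J$, then $x_t$ is among the first $\eta4^{j+1}/v_{j+1}$ queries in its level-$(j+1)$ cell. A level-$j$ cell thus contains at most $8\eta4^j/v_j$ such queries. By Lemma 3 and $1-2s=2\gamma$, on every run the sum in Equation (5) is at most

$$C\eta\sum_{j<J}\frac{2^{2\gamma j}}{v_j}+4B^2N4^{-J}\le C\eta\Gamma^2+4B^2c_*\delta^2\le Cc_*\delta^2.$$

For small enough $c_*$, Pinsker's inequality gives error at most $\delta$.

*Budget.* Step (2) costs at most $CN/v_0$ in all. If $k$ terms of a level-$j$ stream are used, exactly the blocks of sizes $2^i\le k$ are generated. By Lemma 2, their conditional expected costs sum to at most $C(k/v_j+2^j\sqrt{k/v_j})$.

Let $N_I$ be the final number of queries in a level-$j$ cell $I$. Each of its streams supplies at most $N_I$ terms, and supplies none unless $N_Iv_j>\eta4^j$. Put $z_{tj}=2^j/\sqrt{N_Iv_j}$, where $I$ is the level-$j$ cell containing $x_t$. Dividing each cell's cost equally among its queries bounds the budget by

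$$CN\sum_{j=0}^J\frac1{v_j}+C\,\mathrm E\sum_{t=1}^N\sum_{j=1}^Jz_{tj}\mathbf 1\{z_{tj}<\eta^{-1/2}\}.\tag{6}$$

The cells containing $x_t$ are nested, so $z_{t,j+1}/z_{tj}\ge2^{1-\gamma/2}\ge2^{3/4}$. Each inner sum is therefore at most $C\eta^{-1/2}\le C\Gamma/\delta$. Equation (6) is then at most

$$CN\Gamma\Big(\sum_{j=0}^J2^{-\gamma j}+\delta^{-1}\Big).$$

If $\gamma=0$, then $\Gamma=J+1\le C\log(N/\delta)$. If $\gamma>0$, the sum is bounded and $\Gamma\le C(\sqrt N/\delta)^\gamma$. This gives Equation (4).

*Other error distributions.* Under (E2), averaging $\lceil\sigma^2\rceil$ responses and adding noise gives an $\mathcal N(X,1)$ response.

Under (E1), set aside one response $Y_0$ from each scenario. Given $\omega$ and $Y_0$, the later variables $(Y-Y_0+2\sigma)/(4\sigma)$ are i.i.d. in $[0,1]$. Apply Lemma 1 with $\tau=1/(4\sigma)$ and undo the affine transformation. This gives conditionally i.i.d. $\mathcal N(X,1)$ responses, each at bounded expected cost.

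Under (E3), stop the emulator after $M'=\lceil M_s/\delta\rceil$ normal responses, which adds $\delta$ to its error. Put $L=\log\{(2+\sigma)M'/\delta\}$. Clip the later responses of each scenario to $[Y_0-2L\sigma,Y_0+2L\sigma]$, and let $X'$ be their conditional mean. As above, we obtain $\mathcal N(X',1)$ responses, each at expected cost at most $CL^2$.

Except with probability $2e^{-L}$, we have $|Y_0-X|\le L\sigma$. In that case,

$$|X'-X|\le\mathrm E[(|Y-X|-L\sigma)_+|\omega]\le2\sigma e^{-L}.$$

The run can therefore be coupled to one with exact $\mathcal N(X,1)$ responses, with failure probability at most $M'(2+\sigma)e^{-L}=\delta$. The total error is at most $3\delta$, and the budget is at most $CL^2(M_s+\delta M')$. □

**Proof of Lemma 1.** Suppose first that $a=1/\tau\le1$. Draw $Z$ with density proportional to $\phi(z)e^{az_+}$, and then draw $K\sim\mathrm{Poisson}(a|Z|)$. Using $K$ new inputs, accept $Z$ with probability $\prod_{i\le K}V_i$ if $Z>0$, and with probability $\prod_{i\le K}(1-V_i)$ otherwise. Repeat until acceptance.

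Given $Z=z$, the acceptance probability is $e^{apz-az_+}$. The accepted value has density proportional to $\phi(z)e^{apz}$, so $\tau Z\sim\mathcal N(p,\tau^2)$. The expected number of inputs is

$$\frac{a\int|z|\phi(z)e^{az_+}dz}{\int\phi(z)e^{apz}dz}\le Ca.$$

For $\tau<1$, average $k=\lceil\tau^{-2}\rceil$ independent outputs of variance $k\tau^2$. □

**Proof of Lemma 2.** Put $h=2^{-j}$ and $\theta=\theta_j(y)$. For a new scenario, let $\bar Y_\ell$ be the average of its first $4^\ell$ responses, and let $U=(\bar Y_j-y)/h$. Each $\bar Y_\ell$ has density at most $B$.

Set $d=0$ if $y\in2h\mathbb Z$, and $d=1$ otherwise. Then $H_{j-1}(y)$ is the average of $F_{j-1}(y+dh)$ and $F_{j-1}(y-dh)$. Since $F_{j-1}$ is the cdf of $\bar Y_j+\sqrt3hG$, we have $\theta=\mathrm E\chi(U)$, where

$$\chi(u)=\mathbf 1\{u\le0\}-\tfrac12\Phi\Big(\frac{d-u}{\sqrt3}\Big)-\tfrac12\Phi\Big(\frac{-d-u}{\sqrt3}\Big).$$

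There is an absolute constant $c_0$ with $|\chi(u)|\le c_0e^{-|u|}$.

Put $r_\ell=2(j-\ell)2^{-\ell}$, and let $\mathcal E$ be the event that $|\bar Y_\ell-\bar Y_j|\le r_\ell$ for all $0\le\ell<j$. By normality, these differences are jointly independent of $(X,\bar Y_j)$, and their variances are at most $4^{-\ell}$. Thus $\kappa=\Pr[\mathcal E]$ is a known number, and Chebyshev's inequality gives $\kappa\ge1-\pi^2/24>1/2$.

Let $R$ be an independent standard exponential variable, and define

$$T=c_0^{-1}\,\mathbf 1_{\mathcal E}\,\mathbf 1\{|U|\le R\}\,\chi(U)e^{|U|}.$$

Then $|T|\le1$, $\mathrm ET=\kappa\theta/c_0$, and $\mathrm E|T|\le\mathrm Ee^{-|U|}\le2Bh$.

To compute $T$, draw $R$ and examine $\bar Y_0,\bar Y_1,\dots,\bar Y_j$ in turn. If $|\bar Y_\ell-y|>Rh+r_\ell$, the triangle inequality forces $T=0$, and we abandon the scenario. The expected number of responses is at most

$$1+\sum_{\ell<j}4^{\ell+1}\cdot2B(h+r_\ell)\le C2^j.$$

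We now use Huber's theorem [9]. If $D>1$ is known and $Dp\le1/2$, then a Bernoulli$(Dp)$ variable can be generated from an expected number at most $19D$ of i.i.d. Bernoulli$(p)$ variables. For $D\le1$, thinning one such variable suffices.

One copy of $T$ yields a Bernoulli variable with mean $\mathrm ET_+$, or one with mean $\mathrm ET_-$. Taking $D=1/(4Bh)$, we obtain Bernoulli variables $V_\pm$ with means $D\,\mathrm ET_\pm$, at expected cost at most $C4^j$. The variable $V=(1+V_+-V_-)/2$ lies in $[0,1]$ and has mean $1/2+\lambda\theta$, where $\lambda=D\kappa/(2c_0)\ge c2^j$ is known.

Apply Lemma 1 to independent copies of $V$, with standard deviation $\lambda\tau$, and undo the affine transformation. The expected cost is at most $C4^j(2^{-j}\tau^{-1}+4^{-j}\tau^{-2})$. □

**Proof of Lemma 3.** Fix $x$ in a cell $I$. Round $x$ at random to an endpoint $x+h\Delta$, with $\mathrm E\Delta=0$ and $|\Delta|\le1$. Then $H_j(x)=\mathrm EF(x+h(\Delta+G))$, which gives the first bound.

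Since $\Delta+G$ has mean zero, for any $x'\in I$,

$$H_j(x)-F(x)=\mathrm E\int_x^{x+h(\Delta+G)}\{f(z)-f(x')\}\,dz.$$

With $k(u)=\Pr[|G|+2\ge|u|]$, it follows that

$$\sup_I|H_j-F|\le h\int|f(x'+hu)-f(x')|\,k(u)\,du.$$

Square this, apply the Cauchy–Schwarz inequality, average over $x'\in I$, and sum over $I$. By Equation (2), the result is at most $A^2h^{1+2s}\int k(u)\,du\int|u|^{2s}k(u)\,du$. □

## B PROOF OF THEOREM 2

### B.1 From Regression on $F$ to Regression on $Q$

Let $f\in\mathcal F^+$ and let $U$ be uniform on $[0,1]$. The variable $F(U)$ has cdf $Q$ on $[0,1]$. Its pdf is $q=1/(f\circ Q)\le1/b$ there and zero elsewhere. We check that $q$ satisfies Equation (2) with $s=1/2$ and new constants.

For $r>0$, put

$$\Omega(r)=\iint_{|u-u'|\le r}\{q(u)-q(u')\}^2\,du\,du'.$$

Pairs with exactly one point outside $[0,1]$ contribute at most $2r^2/b^2$. For pairs inside, substitute $u=F(x)$ and $u'=F(x')$. Their contribution is at most

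$$b^{-2}\iint_{|x-x'|\le r/b}\{f(x)-f(x')\}^2\,dx\,dx'\le A^2r^2/b^4.$$

Next, average the inequality

$$\{q(u+r)-q(u)\}^2\le2\{q(u+r)-q(w)\}^2+2\{q(w)-q(u)\}^2$$

over $w\in[u,u+r]$ and integrate in $u$. This gives $\int\{q(u+r)-q(u)\}^2du\le2\Omega(r)/r\le Cr$.

Theorem 1 now applies to the simulation with scenario $U$ and responses $F(U)+G$. Stopping its emulator by Markov's inequality, we reproduce regression on $Q$ of size $N$, within distance $\delta/2$, from regression on $F$ of size $N'=C_\delta N\log^2N$.

This construction is itself an analyst for regression on $F$. Answering its $N'$ queries by Theorem 1, with error $\delta/2$, proves part (b) over $\mathcal F^+$.

For part (a), draw a uniform $U_i$ for each new scenario, so that $Q(U_i)$ has cdf $F$. Each $\mathcal N(Q(U_i),\sigma^2)$ response can be made from $\lceil\sigma^{-2}\rceil$ queries at $U_i$ and auxiliary noise. This reproduces the simulation exactly from regression on $Q$. Composing with the construction above proves the second assertion.

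### B.2 Hölder Densities

For $f\in\mathcal H_\alpha$, it suffices by Theorem 1 to reproduce regression on $Q$ of size $N$ from regression on $F$ of size $CN$, with error tending to zero. Small $N$ is covered by using a larger size that depends only on $\delta$ and the class.

Put $K=\lceil N^{1/(2\alpha+3)}\rceil$. Query each point $k/K$, for $0<k<K$, exactly $\lceil N/K\rceil$ times. Let $\widetilde F$ interpolate the averages linearly, with $\widetilde F(0)=0$ and $\widetilde F(1)=1$, and let $\widetilde f$ be its slope. Normal tail bounds and the Hölder condition show that, with probability tending to one uniformly over $\mathcal H_\alpha$,

$$\sup_{[0,1]}|\widetilde F-F|\le CK^{-1-\alpha}\sqrt{\log N},\qquad\sup_{[0,1]}|\widetilde f-f|\le CK^{-\alpha}\sqrt{\log N}.$$

On this event, $\widetilde f\ge b/2$ for large $N$. If $\widetilde f\ge b/2$ fails, answer all queries by zero.

Otherwise, given a query $u$, put $x=\widetilde F^{-1}(u)$ and let $\bar W$ average $\lceil4/b^2\rceil$ new observations at $x$. Return $x+(u-\bar W)/\widetilde f(x)$, with noise added to make the variance one.

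By the mean value theorem, $Q(u)=x+\{u-F(x)\}/f(x^*)$ for some $x^*$ with $|x^*-x|\le|u-F(x)|/b$. On the event above, $|x^*-x|\le1/K$ for large $N$. The conditional bias of the answer is therefore at most

$$|u-F(x)|\,\Big|\frac1{\widetilde f(x)}-\frac1{f(x^*)}\Big|\le CK^{-1-2\alpha}\log N.$$

The conditional KL divergence over all $N$ answers is at most $CN^{(1-2\alpha)/(2\alpha+3)}\log^2N$. This tends to zero because $\alpha>1/2$. □

## C PROOF OF THEOREM 3

Averaging and adding noise change the error variance at a constant factor in cost, so we take $\sigma=1$. Let $M$ be the budget of an emulator with error $1/4$.

### C.1 Part (a)

Translate the support to $[-1/2,1/2]$. For small $\beta>0$, let

$$f_0=1,\qquad f_1=1+\beta g,\qquad g(x)=\frac{x}{x^2+\beta}.$$

On the support, both pdfs lie in $[1/2,3/2]$ and have Lipschitz constant at most one. They therefore belong to both classes. Their cdfs differ at zero by

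$$\Delta=\frac\beta2\log\Big(1+\frac1{4\beta}\Big),$$

and their medians differ by at least $\Delta/2$.

We first bound a covariance. Let $X$ have density proportional to $e^{ax-mx^2/2}$ on the support, with $m>0$. We claim that

$$|\mathrm{Cov}(X,g(X))|\le7.\tag{7}$$

Since $0\le xg(x)\le1$, the case $a=0$ is immediate. By symmetry, assume $a>0$. The mode is $z=\min(a/m,1/2)$, and reflection about $0$ and about $z$ shows that $0\le\mathrm EX\le z$. Also,

$$0\le\mathrm Eg(X)=\mathrm E[g(|X|)\tanh(a|X|)]\le\mathrm E\min(a,1/|X|).$$

To the left of $3z/4$, the log density has slope at least $a/4$. Shifting $[-z/4,z/4]$ to the right by $z/2$ therefore gives $\Pr[|X|\le z/4]\le e^{-az/8}$. Hence

$$0\le\mathrm EX\,\mathrm Eg(X)\le4+aze^{-az/8}<7,$$

which proves Equation (7).

Regard the next response of any scenario as the endpoint of a Brownian motion with drift $X$, run for unit time. Let $\mu_i(u)$ be the posterior mean of $X$ under $f_i$, given the earlier responses and the path up to time $u>0$. Under $f_0$ the posterior has the form just considered, so

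$$|\mu_1-\mu_0|=\frac{\beta\,|\mathrm{Cov}(X,g(X))|}{\mathrm E[1+\beta g(X)]}\le14\beta.$$

By the innovation theorem and Girsanov's formula [12, Chapter 7], the KL divergence between the two path distributions is $\frac12\mathrm E_0\int_0^1(\mu_0-\mu_1)^2du$. Each response thus contributes at most $98\beta^2$, whatever the history. The divergence between complete runs is at most $98\beta^2M$.

Take $\beta=24/(\sqrt N\log N)$, so that $\sqrt N\Delta\to6$. Let the analyst always query $F$ at $0$, or always query $Q$ at $1/2$. For large $N$, the two distributions of the regression data are at total variation distance at least $3/4$. The two emulator runs must then be at distance at least $1/4$. Pinsker's inequality gives $98\beta^2M\ge1/8$, which proves part (a).

### C.2 Part (b)

Put $h=R/\sqrt N$, with $R$ a constant chosen below, and $K=\lfloor h^{2s-1}\rfloor$. Let $\psi(v)=\frac12\cos(2\pi v)$ on $[0,1)$, with $\psi=0$ elsewhere. For independent uniform signs $\xi_1,\dots,\xi_K$, define

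$$f_\xi=\mathbf 1_{[0,1]}+p_\xi,\qquad p_\xi(x)=\sum_{k=1}^K\xi_k\psi(x/h-k+1).$$

The perturbation is bounded by $1/2$, is supported on $[0,Kh]\subset[0,1]$, and has total variation at most $3K$. Its integral in Equation (2) is therefore at most $\min(Kh,3K|r|)\le3|r|^{2s}$. The integral for $\mathbf 1_{[0,1]}$ is at most $2|r|^{2s}$. Hence $f_\xi\in\mathcal F_s$.

*What the regression achieves.* At $y_k=(k-3/4)h$, the cdf equals $y_k+\xi_kh/(4\pi)$. The analyst queries each $y_k$ exactly $\lfloor N/K\rfloor$ times and lets $\widehat\xi_k$ be the sign of the average minus $y_k$. In the regression, the products $\xi_k\widehat\xi_k$ are independent. For large $N$, each has mean at least $c_1R/\sqrt K$, with $c_1$ absolute.

Choose $R=6/c_1$ and put $S=\sum_k\xi_k\widehat\xi_k$. Chebyshev's inequality gives $\Pr[S\ge4\sqrt K]\ge3/4$. With emulated data this probability is at least $1/2$, so

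$$\mathrm ES_+\ge2\sqrt K.\tag{8}$$

*What a simulation can achieve.* For each scenario, reveal which interval $[(k-1)h,kh)$ with $k\le K$, if any, contains $X_i$. The distribution of this label does not depend on $\xi$. Let $\mathcal D$ consist of the labels, the responses, and the auxiliary random numbers.

Suppose that scenario $i$ has label $k$ and receives $m_i$ responses. Define

$$a_i=h\sum_{l=1}^{m_i}\{Y_{il}-(k-1)h\},\qquad r_i=h^2m_i.$$

Up to a factor free of $\xi$, its likelihood is $1+\xi_k\rho_i$, where $\rho_i=\rho(a_i,r_i)$ and

$$\rho(a,r)=\frac{\int_0^1\psi(v)e^{av-rv^2/2}dv}{\int_0^1e^{av-rv^2/2}dv}.$$

Set $\rho_i=0$ for the other scenarios. The allocation rule contributes no factor involving $\xi$, so the signs are independent given $\mathcal D$. With sums over the scenarios labeled $k$,

$$|\mathrm E[\xi_k|\mathcal D]|=\Big|\tanh\sum_i\operatorname{artanh}\rho_i\Big|\le\sum_i|\rho_i|.$$

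Since $\mathrm{Var}[S|\mathcal D]\le K$, summing over all scenarios gives

$$\mathrm ES_+\le\sqrt K+\mathrm E\sum_i|\rho_i|.\tag{9}$$

The function $\rho$ is smooth and bounded by $1/2$. Because $\int\psi(v)\,dv=\int v\psi(v)\,dv=0$, both $\rho$ and $\partial\rho/\partial a$ vanish at the origin. Thus $|\rho(a,r)|\le C(a^2+r)$ for all $a$ and all $r\ge0$.

Let $e_i=\sum_{l\le m_i}(Y_{il}-X_i)$, so that $|a_i|\le r_i+h|e_i|$. Treating $r_i\le1$ and $r_i>1$ separately gives

$$|\rho_i|\le Ch^2(m_i+e_i^2).$$

As responses are generated, $\sum_i(e_i^2-m_i)$ is a martingale. Optional stopping and Fatou's lemma give $\mathrm E\sum_ie_i^2\le M$. Equations (8) and (9) now imply $\sqrt K\le Ch^2M$, and hence $M\ge cN^{5/4-s/2}$. □

## D PROOF OF COROLLARY 2

*Upper bound.* For a cell $I\subset[0,1]$ of length $h$, let $I^-$ and $I^+$ be its neighbors of the same length in $\mathbb R$. Write $P(I)=\Pr[X\in I]$ and

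$$d(I)=\max_\pm|P(I)-P(I^\pm)|.$$

By unimodality, $f\ge\ell/h$ on $I$, where $\ell=\min_\pm P(I^\pm)$. Thus $F(x)-\ell x/h$ is nondecreasing on $I$, with increment at most $d(I)$. It follows that $F$ is within $d(I)$ of its chord on $I$. Moreover, for cells of length $h$,

$$\sum_Id(I)\le2\int|f(x+h)-f(x)|\,dx\le4Bh.$$

Put $e=\varepsilon/16$ and start with the cell $[0,1)$. For each cell examined, estimate $F$ at the four endpoints of $I^-$, $I$, and $I^+$. Bisect $I$ if the resulting estimate of $d(I)$ exceeds $8e$, and examine both halves. Otherwise use the estimated chord on $I$. Outside $[0,1)$, $F$ is known.

Suppose that every estimate of $F$ is within $e$. Then each estimate of $d(I)$ is within $4e$, and every final chord is within $13e<\varepsilon$ of $F$. Every bisected cell has $d(I)>4e$, so at most $\min(1/h,Bh/e)$ cells of length $h$ are bisected. Summing over dyadic $h$ shows that at most $C\varepsilon^{-1/2}$ estimates are needed. Stop the procedure if this number is exceeded.

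Averaging $C\varepsilon^{-2}\log(1/\varepsilon)$ regression observations per estimate makes all estimates accurate with probability at least $0.95$. Theorem 1, with $\delta=0.05$ and $N=C\varepsilon^{-5/2}\log(1/\varepsilon)$, gives the stated budget.

*Lower bounds.* Take $\sigma=1$ and couple the scenarios by rank, as in Reference [21]. Consider quantile functions $Q^0$ and $Q^1$ whose cdfs differ by more than $2\varepsilon$ somewhere. An $\varepsilon$-accurate procedure has runs at total variation distance at least $0.8$ under the two models. Revealing the uniform ranks $U_i$ and applying Pinsker's inequality gives

$$1\le\tfrac12\,\mathrm E_0\sum_im_i\{Q^0(U_i)-Q^1(U_i)\}^2,\tag{10}$$

where $m_i$ is the number of responses from scenario $i$. Suppose that $K$ alternatives differ from $Q^0$ on disjoint sets, each by at most $C\varepsilon$. Summing Equation (10) over them gives $M\ge cK\varepsilon^{-2}$.

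Fix a nonzero smooth function $\varphi$ supported in $[0,1]$ with $|\varphi''|\le1$, so that $|\varphi'|\le1/2$.

For (a), start from the pdf $3/2-x$ on $[0,1]$. For each $0\le k<\lfloor1/h\rfloor$, form an alternative by adding $h^2\varphi(x/h-k)$ to its cdf. Choose $h$ so that the perturbation has maximum absolute value $3\varepsilon$. All these pdfs are nonincreasing and lie in $[1/2,3/2]$ on $[0,1]$. Their quantile functions differ from $Q^0$ on disjoint sets, by at most $6\varepsilon$, and $K\ge c\varepsilon^{-1/2}$.

For (b), start from the uniform pdf and add $h\varphi(x/h-k)$ to its cdf, again with maximum absolute value $3\varepsilon$. These pdfs lie in $[1/2,3/2]$ on $[0,1]$ and have total variation at most $3$. Now $K\ge c\varepsilon^{-1}$.

For (c), start from the pdf equal to $2$ on $[0,1/2]$. Form one alternative by replacing it with the value $1$ on $[1/2-h,1/2+h]$, where $h=3\varepsilon$. Both pdfs are in $\mathcal U$, and their cdfs differ by $h$ at $1/2$. Their quantile functions differ by at most $h$, on a set of length $2h$. Preassigned counts $m_i$ are independent of the ranks, so Equation (10) gives $1\le Mh^3$. □

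## REFERENCES

[1] A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. 2006. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12, 1077–1098.

[2] M. Broadie, Y. Du, and C. C. Moallemi. 2011. Efficient risk estimation via nested sequential simulation. *Manag. Sci.* 57, 1172–1194.

[3] L. D. Brown and M. G. Low. 1996. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

[4] L. D. Brown and C.-H. Zhang. 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 279–287.

[5] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. In *Proceedings of the ACM Symposium on Theory of Computing*. 158–169.

[6] M. B. Giles and A.-L. Haji-Ali. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7, 497–525.

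[7] M. B. Giles, T. Nagapetyan, and K. Ritter. 2015. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3, 267–295.

[8] M. B. Gordy and S. Juneja. 2010. Nested simulation in portfolio risk measurement. *Manag. Sci.* 56, 1833–1848.

[9] M. Huber. 2016. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25, 577–591.

[10] H. Lan, B. L. Nelson, and J. Staum. 2010. A confidence interval procedure for expected shortfall risk measurement via two-level simulation. *Oper. Res.* 58, 1481–1490.

[11] L. Le Cam. 1986. *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[12] R. S. Liptser and A. N. Shiryaev. 2001. *Statistics of Random Processes I* (2nd ed.). Springer, Berlin.

[13] Y. Liu. 2027. Replication counts for estimating a distribution of means. arXiv:2612.50815.

[14] S. P. Nguyen. 2027. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

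[15] M. Nussbaum. 1996. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

[16] J. Risk and M. Ludkovski. 2018. Sequential design and spatial modeling for portfolio tail risk measurement. *SIAM J. Financial Math.* 9. arXiv:1710.05204.

[17] M. Simchowitz, K. Jamieson, J. W. Suchow, and T. L. Griffiths. 2018. Adaptive sampling for convex regression. arXiv:1808.04523.

[18] S. G. Steckley, S. G. Henderson, D. Ruppert, R. Yang, D. W. Apley, and J. Staum. 2016. Estimating the density of a conditional expectation. *Electron. J. Statist.* 10, 736–760.

[19] C. J. Stone. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

[20] X. Wang, K. Li, and L. Yang. 2027. Adaptive sampling and minimax inference for quantum link fidelity across sessions. arXiv:2612.41514.

[21] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. In *Advances in Neural Information Processing Systems* 35. arXiv:2211.01743.

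[22] R. Yang, D. Kent, D. W. Apley, J. Staum, and D. Ruppert. 2021. Bias-corrected estimation of the density of a conditional expectation in nested simulation problems. *ACM Trans. Model. Comput. Simul.* 31, 4, Article 22.
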